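# No Finite Number of Moments Recovers Sub-Gaussian Regret in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study black-box optimization over the unit ball of a reproducing kernel Hilbert space (RKHS) when payoffs have a bounded $(1+\alpha)$-th moment. Known guarantees at $\alpha=1$ already match their sub-Gaussian counterparts. We show that for the minimax regret no finite $\alpha$ is enough. For every $\alpha\ge1$ and every large horizon $T$, we construct a kernel on which all algorithms have regret $\Omega(T)$ under the moment assumption, while regret $T^{1-c_0/(1+\alpha)}$ is attainable under arbitrary sub-Gaussian noise. Here $c_0>0$ is an absolute constant. Together with a truncation bound, this identifies the worst-case price of heavy tails over kernels as $T^{\Theta(1/(1+\alpha))}$. A single continuous kernel exhibits this price for every $\alpha$ along infinitely many horizons.

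## 1 Introduction

In Bayesian optimization (BO), a learner seeks the maximum of an unknown function through noisy queries, using a kernel to relate values at different points. Most regret analyses assume sub-Gaussian noise, and one would like to know how far this assumption can be weakened at no cost.

For finitely many arms, Bubeck et al. [2] showed that finite variance is enough, and Shao et al. [10] recovered the standard linear bandit guarantee under the same assumption. Chowdhury and Gopalan [4] treated general kernels and moments of order $1+\alpha\le2$. Their first algorithm, TGP-UCB, truncates payoffs. It inflates the sub-Gaussian guarantee $\tilde O(\gamma_T\sqrt T)$ by $T^{1/(2(1+\alpha))}$, where $\gamma_T$ is the maximum information gain. Their bound for a second algorithm, ATA-GP-UCB, has no such inflation at $\alpha=1$ [4, Remarks 6 and 7].

However, $\gamma_T\sqrt T$ is not the optimal sub-Gaussian regret in general. The strongest form of their conclusion would be that two moments, or at least some fixed number of moments, recover the *minimax* sub-Gaussian regret of every kernel. We show that this is false. Our contributions are as follows.

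- For every $\alpha$, we construct a kernel on which a bounded $(1+\alpha)$-th moment forces linear regret up to a large horizon (Theorem 2).
- On the same kernel, we give an algorithm with polynomially smaller regret under sub-Gaussian noise, uniformly over the whole RKHS ball (Theorem 3).
- We deduce that a loss of $T^{\Theta(1/(1+\alpha))}$, the form incurred by plain truncation, cannot be avoided. We also obtain separations for fixed continuous kernels (Theorem 4).

**Related work.** Camilleri et al. [3] obtain regret $\tilde O(\sqrt{T\gamma_T\ln|\mathcal X|})$ on finite domains under bounded variance. Ma and Scarlett [8] prove a lower bound $\tilde\Omega(\sqrt{T\gamma_T})$ under Gaussian noise for every non-constant continuous kernel on a compact domain. So two moments do suffice, up to logarithms, whenever polynomially many points discretize the domain. Tajdini et al. [12] improve the upper and lower bounds for infinite variance, and Brukhim et al. [1] study how the noise level affects general function classes. We know of no earlier RKHS ball on which noise with more than two moments is polynomially harder than sub-Gaussian noise.

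Our algorithm is a noisy power method [5]. The advantage of adaptivity on rank-one arms was found by Lattimore and Hao [7] and Huang et al. [6]. Maiti et al. [9] construct linear action sets with polynomial adaptivity gaps. Our lower bound uses rare large payoffs, as in [2, 4], and tracks the overlap of adaptive queries with a planted vector, as in [11]. The new ingredients are a masking of the rare payoffs and an action set that cannot exploit what they reveal.

## 2 Problem formulation

Let $k$ be a continuous kernel on a compact domain $\mathcal X$, with $k(x,x)\le1$. An environment assigns to each arm $x$ a payoff law $P_x$ with mean $f(x)$. At round $t$ the learner chooses $x_t$ and observes a fresh draw $y_t\sim P_{x_t}$. Its regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$. As in the lower bound of [4], the noise law may depend on the arm, but it does not depend on time or on the past.

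**Regularity assumptions:** We assume $\|f\|_{\mathcal H}\le1$. Let $\mathcal R_T^\alpha$ be the minimax expected regret when $\mathbb E|y|^{1+\alpha}\le1$ at every arm. Let $\mathcal R_T^{\rm sG}$ be the minimax expected regret when $y-f(x)$ is $1$-sub-Gaussian at every arm. Both are nondecreasing in $T$.

Our examples are linear kernels on subsets of a Hilbert space. For these, the RKHS ball consists of the functions $\langle\theta,\cdot\rangle$ with $\|\theta\|\le1$.

## 3 Warm-up: what truncation guarantees

The truncation step of TGP-UCB can be placed in front of any sub-Gaussian algorithm.

**Theorem 1 (Price of truncation).** *For every kernel and every $\alpha>0$,*
$$\mathcal R_T^\alpha\le 2T^{4/(1+\alpha)}\,\mathcal R_T^{\rm sG}+1 .$$

*Proof.* Let $b=T^{2/(1+\alpha)}$. Round $y\mathbb 1_{|y|\le b}$ to $\pm b$ at random, without bias. Truncation moves the mean by at most $b^{-\alpha}$. So the result is within total variation $1/(2T^2)$ of the $\pm b$-valued law with mean $f(x)$, and passing to that law changes the expected regret by at most $1$. An average of $\lceil b^2\rceil$ draws from it has $1$-sub-Gaussian noise. Run a sub-Gaussian algorithm on these averages. ∎

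We have not optimized the constant $4$. The question is whether any polynomial factor is needed.

## 4 Regret lower bound

Fix an integer $p\ge2$. For a large power of two $\lambda$, put
$$\kappa=\lambda^9,\quad m=\lambda^{600},\quad n=m^{60p},\quad D=n^2m,\quad T_\lambda=\kappa D,\quad \ell=\ln\lambda .$$
Asymptotic notation refers to $\lambda\to\infty$ with $p$ fixed.

Let $B_1,\dots,B_{n^2}$ be an orthonormal basis of $\mathbb R^{n\times n}$ with $B_i^TB_i=I/n$. Normalized tensor products of the $2\times2$ identity, swap, sign flip and quarter turn give such a basis. Define the norm
$$\|Z\|_\flat=\max\Big\{\|Z\|_F,\ n^{1/4}\|Z\|_{\rm op},\ \frac nm\max_i|\langle Z,B_i\rangle|\Big\}.$$
For $d\in\{m,n\}$, let the code $\mathcal C_d$ be a typical sample of $\lceil\exp(d^{1/10})\rceil$ standard Gaussian vectors in $\mathbb R^d$, as specified in Lemma 1. Write $\bar c=c/\|c\|$.

The domain $\mathcal X_{p,\lambda}\subset\mathbb R^n\otimes\mathbb R^n\otimes\mathbb R^m$ has four kinds of arms.

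- **Targets:** $\bar a\otimes\bar b\otimes\bar c$, with $a,b\in\mathcal C_n$ and $c\in\mathcal C_m$.
- **Coordinate probes:** $\lambda^{-1}B_i\otimes u$, with $0<\|u\|\le1$. Those with a given $i$ form *fiber* $i$.
- **Flat probes:** $\lambda^{-1}Z\otimes e_j$, with $\|Z\|_\flat\le1$ and $j\in[m]$.
- **Rank-one probes:** $m^{-1/4}a\otimes b\otimes\bar c$, with $\|a\|,\|b\|\le1$ and $c\in\mathcal C_m$.

The domain is compact and contains $0$. Every probe has norm at most $1/\lambda$. We fix one representation of each arm, giving priority to coordinate probes.

**Theorem 2 (Lower bound on cumulative regret).** *If $1+\alpha\le p$ and $\lambda$ is large, the linear kernel on $\mathcal X_{p,\lambda}$ satisfies*
$$\mathcal R^\alpha_{T_\lambda}\ge \frac{T_\lambda}{300(2+\sqrt p)} .$$

The proof plants a random target $g\otimes h\otimes w$. Targets reveal too little about one another to locate it, and rank-one probes are too weak until $w$ is known. One can find $w$ by a power iteration that alternates coordinate and flat probes. Its $n^2$-dimensional iterate is almost pure noise, and is a legal flat probe only because that noise is evenly spread.

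The heavy-tailed environment splits the mean of each coordinate probe into two shares. Ordinary payoffs show a random mask, and rare spikes show the mean minus the mask. The information is thus confined to the few fibers that have spiked, to which a flat probe gives negligible weight.

With many moments, the spike component has tiny variance, so it is *more* informative than a Gaussian observation. A direct divergence bound is therefore too weak. We show instead that the spikes essentially translate the posterior of $g$, in a direction that the queried arms cannot detect. Appendix B contains the proof.

***Remark 1.*** The mask is essential to this argument. Without it, the spike heights would give nearly noiseless linear measurements of $w$, up to scale.

## 5 A faster algorithm under sub-Gaussian rewards

For a tensor $x$, write $x(a,b,c)=\langle x,a\otimes b\otimes c\rangle$, with a dot marking an open slot. Let $f=\langle\theta,\cdot\rangle$ for an arbitrary $\|\theta\|\le1$.

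**PowerList procedure:** The input is noisy access to a matrix $M$ with $d\in\{m,n\}$ rows and $\|M\|_F\le1$. Write $d=\lambda^{6r}$; note that $r$ is even. Draw $z_0$ uniformly from $\{\pm1\}^d$ and compute
$$z_t=\lambda^3M_tz_{t-1}+\eta_t,\qquad t=1,\dots,r,\tag{1}$$
where $M_t=M^T$ for odd $t$ and $M_t=M$ for even $t$. Each coordinate of $z_t$ is a rescaled average of queries to one probe. We use the fewest queries that guarantee a $1$-sub-Gaussian error.

If $\|z_r\|\le10\sqrt d$, record all $c\in\mathcal C_d$ with $|\langle\bar c,z_r\rangle|\ge d^{1/3}/4$. Return the codewords recorded in $\lceil\ell^2\rceil$ independent runs.

**Algorithm 1 (Two-stage power search)**

1. Run PowerList on the $m\times n^2$ matrix $M_{ji}=\langle\theta,B_i\otimes e_j\rangle$. Use coordinate probes for $M^T$ and flat probes for $M$.
2. For each returned $c$, run PowerList on $\theta(\cdot,\cdot,\bar c)$ and on its transpose, using rank-one probes. Each pair of outputs $a,b$ gives a candidate $\bar a\otimes\bar b\otimes\bar c$.
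3. Query each candidate and the zero arm $\lambda^3$ times. Commit to the best empirical mean.

**Theorem 3 (Regret bound for power search).** *Under $1$-sub-Gaussian noise, Algorithm 1 makes $O(\ell^2T_\lambda/\lambda)$ queries in expectation before committing. The chosen arm has expected suboptimality $O(1/\lambda)$. Hence $\mathcal R^{\rm sG}_T=O(\ell^2T/\lambda)$ on $\mathcal X_{p,\lambda}$ for all $T\ge T_\lambda$.*

The proof is in Appendix C. Combining the two bounds gives our main result, proved in Appendix D.

**Theorem 4 (No finite moment suffices).** *There is an absolute constant $c_0>0$ such that the following hold.*

1. *For every $\alpha\ge1$ and all large $T$, some linear kernel in dimension at most $T$ has $\mathcal R_T^\alpha\ge c_\alpha T$ and $\mathcal R_T^{\rm sG}\le T^{1-c_0/(1+\alpha)}$. Here $c_\alpha>0$ depends only on $\alpha$.*
2. *There is one continuous kernel on a compact subset of $[0,1]$ such that, for every $\alpha\ge1$, we have $\mathcal R_T^\alpha\ge T^{c_0/(1+\alpha)}\mathcal R_T^{\rm sG}$ for infinitely many $T$.*
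3. *For every $\alpha\ge1$, there are a continuous kernel on a compact subset of $[0,1]$ and exponents $a<b$ such that $\mathcal R_T^{\rm sG}=O(T^a)$ and $\mathcal R_T^\alpha=\Omega(T^b)$ as $T\to\infty$.*

***Remark 2.*** By Theorem 1, the order $1/(1+\alpha)$ of the exponent in parts 1 and 2 is the largest possible. The constant is far from sharp: the proof gives $c_0=10^{-6}$.

**Conclusion:** Known finite-variance guarantees for BO match familiar sub-Gaussian bounds. They cannot be improved to the sub-Gaussian minimax rate for all kernels, however many moments are assumed. Our kernels are purpose-built, and the hard noise depends on the arm. The best value of $c_0$ remains open.

# Appendix

## A Preliminaries

"With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over learners. A failure probability $e^{-\Omega(\ell^2)}$ survives a union bound over $\lambda^{O(1)}$ events. We use two standard facts [13].

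- **VC inequality.** Over a class of sets of VC dimension $V$, the expected largest deviation of the empirical measure of $N$ i.i.d. samples is $O(\sqrt{V/N})$.
- **Hanson–Wright inequality.** For standard Gaussian $z$ and $s\ge1$, we have $\mathbb P[|z^TAz-\operatorname{tr}A|>s\|A\|_F]\le2e^{-cs}$, with $c>0$ absolute.

Let $K_d=d^{1/10}$. Let $\mathsf G_d$ be the standard Gaussian measure on $\mathbb R^d$, and $\mathsf U_d$ the uniform measure on $\mathcal C_d$.

**Lemma 1 (Codes).** *For large $d$, there is a set $\mathcal C_d\subset\mathbb R^d$ of size $\lceil e^{K_d}\rceil$ with the following properties.*

*(a) Every codeword has norm in $[\sqrt d/2,2\sqrt d]$.*

*(b) Any set of at most $\lceil d^{2/5}\rceil$ codewords satisfies $\sum\bar c\bar c^T\preceq2I$.*

*(c) Let $G$ be defined by at most four polynomial inequalities of degree at most four. Let $\ln L$ be a polynomial of degree at most four, with $\ln L\le K_d/4$ on $G$. Then $|\int_GL\,d\mathsf U_d-\int_GL\,d\mathsf G_d|\le e^{-K_d/12}$.*

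*Proof.* Sample the codewords independently from $\mathsf G_d$. Each violates (a) with probability $e^{-\Omega(d)}$. A pair has $|\langle\bar c,\bar c'\rangle|>d^{-2/5}$ with probability at most $2e^{-d^{1/5}/2}$. Union bounds and Gershgorin's theorem give (a) and (b) with probability tending to one.

Intersections of five polynomial inequalities of degree at most four have VC dimension $O(d^4)$. So with probability tending to one, $\mathsf U_d$ and $\mathsf G_d$ differ by at most $e^{-K_d/3}$ on all such sets. For (c), apply this to $G\cap\{L\ge s\}$ and integrate over $0<s\le e^{K_d/4}$. ∎

**Lemma 2 (Adaptive matrix sums).** *Let $\zeta_s$ be fresh standard Gaussians, and let $\beta_s,i_s$ be predictable with $\sum_s\beta_s^2\le V$. Then w.h.p. $\max_t\|\sum_{s\le t}\beta_s\zeta_sB_{i_s}\|_{\rm op}\le\ell\sqrt{V/n}$.*

*Proof.* This is the Ahlswede–Winter argument. The symmetric dilation $\tilde B_i$ satisfies $\tilde B_i^2=I/n$. By the Golden–Thompson inequality, for each $a>0$ the process
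$$\operatorname{tr}\exp\Big(a\sum_{s\le t}\beta_s\zeta_s\tilde B_{i_s}\Big)\exp\Big(-\frac{a^2}{2n}\sum_{s\le t}\beta_s^2\Big)$$
is a nonnegative supermartingale starting at $2n$. The maximal inequality with $a=\ell\sqrt{n/V}$ gives failure probability at most $2ne^{-\ell^2/2}$. ∎

Next let $d\in\{m,n\}$, and let $g\sim\mathsf G_d$ be independent of a $\sigma$-field $\mathcal G_0$. For $t\le T_\lambda$ we observe $y_t=\langle a_t,g\rangle+\zeta_t$. Here $a_t$ is $\mathcal G_{t-1}$-measurable, $\zeta_t$ is a fresh standard Gaussian, and $\mathcal G_t=\sigma(\mathcal G_{t-1},y_t)$. The posterior of $g$ is $\mathcal N(\mu_t,\Sigma_t)$, where
$$\Sigma_t=\Big(I+\sum_{s\le t}a_sa_s^T\Big)^{-1},\qquad \mu_t=\sum_{s\le t}(y_s-\langle a_s,\mu_t\rangle)a_s .\tag{2}$$

**Lemma 3 (Adaptive Gaussian measurements).** *Fix $1\le V'\le V\le\kappa^5$ and a predictable set $\mathcal M$ of rounds. For each $t$, specify $\lambda^{O(1)}$ vectors $u$ and matrices $A$ that are $\mathcal G_t$-measurable. W.h.p., the following hold at every $t$ with $\sum_{s\le t}\|a_s\|^2\le V$ and $\sum_{s\le t,\,s\in\mathcal M}\|a_s\|^2\le V'$.*

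*(a) $\|\mu_t\|\le\ell\sqrt V$, and the terms with $s\in\mathcal M$ in (2) sum to a vector of norm at most $\ell\sqrt{V'}$.*

*(b) $|\langle u,g-\mu_t\rangle|\le\ell\|u\|$.*

*(c) $|g^TAg-\operatorname{tr}A|\le m\|A\|_F$.*

*(d) $|\langle\bar c,\mu_t\rangle|\le\ell$ for all $c\in\mathcal C_d$.*

*Proof.* Whether round $t$ violates a budget is known at time $t-1$. Stop all martingales just before the first violation. Until then $\operatorname{tr}(I-\Sigma_t)\le V$.

(a) Let $W_t=\sum_{s\le t,\,s\in\mathcal M}\zeta_sa_s$ and $W^*=\max_t\|W_t\|$. Doob's inequality gives $\mathbb EW^*\le2\sqrt{V'}$. The sum in question is $\mathbb E[W_t\mid\mathcal G_t]$, whose norm is at most $\mathbb E[W^*\mid\mathcal G_t]$. This martingale ever exceeds $\ell\sqrt{V'}$ with probability at most $2/\ell$. The same argument with all rounds bounds $\mu_t$.

(b) This is the Gaussian tail bound, since $\Sigma_t\preceq I$.

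(c) Write $g=\mu_t+\Sigma_t^{1/2}z$ and $A'=\Sigma_t^{1/2}A\Sigma_t^{1/2}$. Then
$$g^TAg-\operatorname{tr}A=\mu_t^TA\mu_t+\mu_t^T(A+A^T)\Sigma_t^{1/2}z+(z^TA'z-\operatorname{tr}A')-\operatorname{tr}\big(A(I-\Sigma_t)\big).$$
By (a), (b) and Hanson–Wright, the absolute value is at most $5\ell^2V\|A\|_F\le m\|A\|_F$.

(d) The martingale $\langle\bar c,\mu_t\rangle$ has conditionally Gaussian increments. Its accumulated variance $\bar c^T(I-\Sigma_t)\bar c$ is predictable, nondecreasing and at most $1$. Call $c$ *active* once this variance exceeds $2Vd^{-2/5}$. By Lemma 1(b) and the trace bound, fewer than $\lceil d^{2/5}\rceil$ codewords become active.

Before activation the variance is at most $2Vd^{-2/5}\le1/K_d$. So the martingale leaves $[-\ell/2,\ell/2]$ in that period with probability at most $2e^{-\ell^2K_d/8}$. This allows a union bound over the code.

The $j$-th codeword to become active, with ties broken in a fixed order, is known before its activating increment. Its increments from then on ever sum to more than $\ell/2$ in absolute value with probability at most $2e^{-\ell^2/8}$. A union bound over $j\le d$ completes the proof. ∎

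## B Regret lower bound: proof of Theorem 2

Write $T=T_\lambda$, and set
$$\sigma=8\sqrt D,\qquad \pi=m^{-5p},\qquad \rho=m^4\pi,\qquad \tau=2\rho^{-2}.$$
Then $T/\sigma^2=\kappa/64$, $\tau\le n^{1/6}$ and $m\le n^{1/120}$.

### B.1 Construction of the ground-truth function

Draw $g,h\sim\mathsf U_n$ and $w\sim\mathsf U_m$ independently, and set $f(x)=x(g,h,w)/\sigma$. By Lemma 1(a), $\|f\|_{\mathcal H}\le1$ and $\max f\ge1/64$.

Put $\theta_i=(g^TB_ih)w/\sigma$. Then $\|\theta_i\|\le n^{-1/2}$, and the coordinate probe $\lambda^{-1}B_i\otimes u$ has mean $\lambda^{-1}\langle u,\theta_i\rangle$.

### B.2 Construction of the reward distribution

Draw independent masks $\xi_i\sim\mathcal N(0,\rho^2I_m)$ once, before play begins. The coordinate probe $\lambda^{-1}B_i\otimes u$ returns
$$y=\lambda^{-1}\langle u,\xi_i\rangle+\zeta+\frac{J}{\pi}\,\lambda^{-1}\langle u,\theta_i-\xi_i\rangle,\tag{3}$$
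with fresh $\zeta\sim\mathcal N(0,1)$ and $J\sim\mathrm{Bernoulli}(\pi)$. We call the event $J=1$ a *spike*. Every other arm returns $f(x)+\zeta$. For each fixed choice of masks, all payoffs have mean $f(x)$.

W.h.p. every mask has norm at most $2\rho\sqrt m$; call such masks *valid*. For valid masks, $\|\theta_i-\xi_i\|\le\rho m=\pi^{1-1/p}$. The last term of (3) then has $L^p$ norm at most $1$, so every payoff has $L^p$ norm at most $2+\sqrt p$. We divide by this constant at the end.

### B.3 Reduction to a Gaussian game

In the *Gaussian game*, all fibers start locked. In each round the player may first unlock one fiber $i$ and observe
$$Y_i\sim\mathcal N(\sqrt\tau\,\theta_i,I_m).$$
It then picks an arm $x_t$ outside the locked fibers and observes $y_t=f(x_t)+\zeta_t$. It may unlock at most $2\pi T$ fibers in total.

**Lemma 4 (Simulation).** *A player of the Gaussian game can simulate any learner facing the environment of B.2, except on an event of probability $o(1)$. Its queries are the learner's, with some coordinate probes replaced by $0$.*

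*Proof.* Add to the learner's history the spike indicators and, at the first spike on fiber $i$, the vector $\theta_i-\xi_i$. The player unlocks the fiber at that moment. We generate this history sequentially, with the masks integrated out.

After $N_i$ queries to fiber $i$ without a spike, the conditional law of $\xi_i$ is some $\mathcal N(\hat\xi_i,C_i)$ with $C_i\succeq(\rho^{-2}+N_i)^{-1}I$. This law is determined by the history and does not involve $(g,h,w)$. So the player can generate a payoff without a spike by itself, while querying $0$.

At the first spike, $\theta_i-\xi_i$ has conditional law $\mathcal N(\theta_i-\hat\xi_i,C_i)$. If $N_i\le\rho^{-2}$, the player generates it by adding an independent $\mathcal N(-\hat\xi_i,C_i-I/\tau)$ vector to $Y_i/\sqrt\tau$. From that round on, (3) equals
$$f(x)+\zeta+(J/\pi-1)\lambda^{-1}\langle u,\theta_i-\xi_i\rangle,$$
which the player can compute from its own observation.

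The player gives up, and plays $0$ thereafter, if some fiber receives $\rho^{-2}$ queries without a spike or if more than $2\pi T$ spikes occur. This has probability at most $n^2e^{-\pi\rho^{-2}}+e^{-\pi T/3}=o(1)$, since $\pi\rho^{-2}\ge m^2$. ∎

### B.4 An ideal game

Fix a player. In the *ideal game*, $g,h,w$ are independent standard Gaussian vectors, and the $Y_i$ are independent $\mathcal N(0,I_m)$ vectors carrying no signal. Everything else is unchanged. W.h.p. the three vectors have norms at most $2\sqrt n$, $2\sqrt n$ and $2\sqrt m$, and
$$\big|\|h\|^2-n\big|\le\ell\sqrt n,\qquad \|w\|_\infty\le\ell,\qquad \max_i|g^TB_ih|\le2\ell.\tag{4}$$

Put $X_t=x_t(\cdot,\cdot,w)$ and $a_t=X_th/\sigma$, so that $f(x_t)=\langle a_t,g\rangle$.

We apply Lemma 3 once to each factor. Each time, $\mathcal G_0$ contains the other two factors, all the $Y_i$, and the player's randomness. We take $V=\kappa^5$ for $g$ and $h$, and $V=\kappa^3$ for $w$. For $g$, let $\mathcal M$ be the rounds that are not coordinate probes, with $V'=\kappa\ell^4$. For the other factors, $\mathcal M$ is empty. The specified vectors and matrices are the $\lambda^{O(1)}$ that appear below.

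**Lemma 5 (No amplification).** *W.h.p. in the ideal game, every query $x$ obeys the following bounds, and all the budgets hold up to time $T$.*

| Arm | $\lVert x(\cdot,h,w)\rVert$ and $\lVert x(g,\cdot,w)\rVert$ | $\lVert x(g,h,\cdot)\rVert$ | $\lvert x(g,h,w)\rvert$ |
|---|---|---|---|
| target | $4\ell^2$ | $4\ell^2$ | $8\ell^3$ |
| coordinate probe | $2\kappa^2$ | $2\ell$ | $2\ell\kappa^2$ |
| flat probe | $2\ell$ | $\kappa$ | $\ell\kappa$ |
| rank-one probe | $1$ | $1$ | $2\ell$ |

*Proof.* In a coordinate round write $X_s/\sigma=\beta_sB_{i_s}$, and in other rounds set $\beta_s=0$. Then $\sum_s\beta_s^2\le m^2$. Let $H_t=\sum_{s\le t}\beta_sy_sB_{i_s}$. In coordinate rounds $y_s=\beta_sg^TB_{i_s}h+\zeta_s$. So Lemma 2 and (4) give, w.h.p. for all $t$,
$$\|H_t\|_{\rm op}\le\frac{\ell m+2\ell m^2}{\sqrt n}\le\frac{m^3}{\sqrt n},\qquad\|H_t\|_F\le m^3 .\tag{5}$$

Work on the intersection of all these events, and suppose the table holds through round $t$. Since $T/\sigma^2=\kappa/64$, all budgets hold at time $t$. Consider $x_{t+1}$.

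By Lemma 3(b) and (d), each normalized codeword in $x_{t+1}$ has inner product at most $2\ell$, in absolute value, with the corresponding factor. By (a) and (b), its other vector factors satisfy
$$|\langle a,g\rangle|,\ |\langle b,h\rangle|\le\kappa^3,\qquad|\langle u,w\rangle|\le\kappa^2 .$$
Together with (4) and $m^{1/4}\ge\kappa^6$, this proves every row except the flat one.

Now let $x_{t+1}=\lambda^{-1}Z\otimes e_j$. Lemma 3(c) gives $\|Zh\|^2\le1+mn^{-1/4}\le2$, and likewise $\|Z^Tg\|^2\le2$. It remains to show $|g^TZh|\le\kappa$. By (2),
$$\begin{aligned}g^TZh={}&\langle Zh,g-\mu_t\rangle+\Big\langle Zh,\sum_{s\le t,\,s\in\mathcal M}(y_s-\langle a_s,\mu_t\rangle)a_s\Big\rangle\\&+h^TZ^TH_th-\sum_{s\le t}\beta_s^2\langle B_{i_s}h,\mu_t\rangle\,h^TZ^TB_{i_s}h,\end{aligned}$$
where $\mu_t$ is the posterior mean of $g$. We bound the four terms in absolute value.

- The first two are at most $2\ell$ and $2\ell^3\sqrt\kappa$, by Lemma 3(b) and (a).
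- The matrix $H_t$ has at most $2\pi T\le n^2m^{-8}$ nonzero coefficients in the basis $(B_i)$. Hence $|\langle Z,H_t\rangle|\le(m/n)(nm^{-4})m^3=1$. By Lemma 3(c) for $h$ and (5), the third term is at most $1+m^4/\sqrt n$.
- Lemma 3(c) also gives $|h^TZ^TB_ih|\le m/n+m/\sqrt n$ for all $i$. So the fourth term is $O(m^3\kappa^3/\sqrt n)=o(1)$.

The total is less than $\kappa$, which closes the induction. ∎

### B.5 The unlocked information is a translation

Let $\mathbb P_0$ be the law of the transcript, including the player's randomness, when all observations are pure standard Gaussian noise. Fix a transcript. Let $S_t$ be the set of fibers unlocked by round $t$, and let $S=S_T$. Define
$$\nu=\frac{\tau\|w\|^2}{\sigma^2},\qquad \chi_i=\frac{\sqrt\tau}{\sigma}\langle Y_i,w\rangle,\qquad\Gamma_t=\sum_{i\in S_t}\chi_iB_i,$$
$$\Delta_t=\Gamma_th,\qquad \Delta=\Delta_T,\qquad A=\nu\sum_{i\in S}B_ihh^TB_i^T .$$
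For a fixed transcript, none of these depends on $g$.

Given $(g,h,w)$, the ideal and Gaussian games have the following densities with respect to $\mathbb P_0$:
$$L^\circ(g)=\exp\sum_t\Big(y_t\langle a_t,g\rangle-\tfrac12\langle a_t,g\rangle^2\Big),\qquad L(g)=L^\circ(g)\exp\Big(\langle g,\Delta\rangle-\tfrac12g^TAg\Big).$$
Let $\varphi$ be the density of $\mathsf G_n$. Put $\zeta_s=y_s-\langle a_s,g\rangle$ and $W_t=\sum_{s\le t}\zeta_sa_s$. Expanding the squares gives
$$\mathcal E:=\ln\frac{\varphi(g+\Delta)L(g+\Delta)}{\varphi(g)L^\circ(g)}=\frac{\|\Delta\|^2-(g+\Delta)^TA(g+\Delta)}2-\frac12\sum_t\langle a_t,\Delta\rangle^2+\langle W_T,\Delta\rangle.\tag{6}$$

**Lemma 6 (Translation).** *W.h.p. in the ideal game,*
$$\sum_t\langle a_t,g+\Delta\rangle\le\frac T\lambda,\qquad\ln L(g+\Delta)\le\frac{K_n}4,\qquad\mathcal E\ge-1,\qquad\ln L^\circ(g)\le\frac{K_m}4.\tag{7}$$

*Proof.* Given $(g,h,w)$, each $\chi_i$ is a fresh $\mathcal N(0,\nu)$ variable when its fiber is unlocked. Also $\nu\le\tau/(16n^2)$. By Lemma 2, the Gaussian tail bound and a martingale second moment bound, w.h.p.
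$$\max_t\|\Gamma_t\|_{\rm op}\le\ell\sqrt{\tau/n},\qquad\max_{i\in S}|\chi_i|\le\ell\sqrt\nu,\qquad\sum_{i\in S}\chi_i^2=\nu|S|+o(1).$$
We show that each term of (6) tends to zero in probability.

*First term.* We have $\|\Gamma_T^T\Gamma_T\|_F\le\ell^2\tau/\sqrt n$. So Lemma 3(c) for $h$ gives $\|\Delta\|^2=\nu|S|+o(1)$.

Parseval's identity gives $\sum_{i\le n^2}B_ihh^TB_i^T=\|h\|^2I$. Hence $\|A\|_{\rm op}\le\tau/n$ and $\|A\|_F\le\tau/\sqrt n$. By Lemma 3(c) for $g$ and (4),
$$g^TAg=\nu|S|\,\|h\|^2/n+o(1)=\nu|S|+o(1).$$
Finally, $\|\Delta\|^2\le\tau$, so $|2g^TA\Delta+\Delta^TA\Delta|=O(\tau^{3/2}/\sqrt n)=o(1)$.

*Second term.* For all $s,t\le T$, Lemma 3(c) for $h$, applied at time $T$, gives
$$\sigma\langle a_t,\Delta_s\rangle=h^TX_t^T\Gamma_sh=\langle X_t,\Gamma_s\rangle+O\big(m^{3/2}\ell\sqrt{\tau/n}\big).$$
For a target or rank-one probe, $X_t$ has rank at most one, so $|\langle X_t,\Gamma_s\rangle|\le2\sqrt m\|\Gamma_s\|_{\rm op}$. For a coordinate probe, $|\langle X_t,\Gamma_s\rangle|\le2\ell\sqrt{m\nu}$. For a flat probe,
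$$|\langle X_t,\Gamma_s\rangle|\le\ell\cdot\frac mn\cdot2\pi T\cdot\ell\sqrt\nu\le\ell^2\kappa m^2\,\frac\pi\rho=\frac{\ell^2\kappa}{m^2}.$$
So in every case
$$|\langle a_t,\Delta_s\rangle|\le\frac1{m\sigma},\tag{8}$$
and the second term of (6) is $O(\kappa/m^2)$.

*Third term.* Write
$$\langle W_T,\Delta\rangle=\sum_t\zeta_t\langle a_t,\Delta_t\rangle+\sum_t\langle W_{t-1},\Delta_t-\Delta_{t-1}\rangle .$$
Given $(g,h,w)$, both sums are martingales when the observations are revealed in order. It suffices to show that their predictable variations tend to zero in probability. For the first sum this follows from (8).

For the second, stop $W$ just before the budget $\kappa^5$ is exceeded; w.h.p. this changes nothing. Each fiber is unlocked at most once, so the variation is at most $\nu\sum_i\max_t\langle W_t,B_ih\rangle^2$. By Doob's inequality and Parseval's identity, its conditional expectation is at most $4\nu\|h\|^2\kappa^5=o(1)$.

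Thus $\mathcal E\to0$ in probability, which gives the third inequality in (7). The first follows from Lemma 5 and (8).

Lemma 5 also gives $\sum_tf(x_t)^2\le\kappa^6$. Hence $\ln L^\circ(g)=\sum_t\zeta_tf(x_t)+\frac12\sum_tf(x_t)^2\le\kappa^6$ w.h.p. Since $\kappa^6=\lambda^{54}$ and $K_m=\lambda^{60}$, the fourth inequality follows.

For the second, note that
$$\ln L(g+\Delta)=\mathcal E+\ln L^\circ(g)+\langle g,\Delta\rangle+\tfrac12\|\Delta\|^2 .$$
Here $\nu|S|\le\tau\pi\kappa m\le m^{5p}$, and $|\langle g,\Delta\rangle|\le\kappa^3\|\Delta\|$ by Lemma 3(a) and (b). So the right side is at most $O(m^{5p})$, whereas $K_n=m^{6p}$. ∎

### B.6 Analysis of expected cumulative regret

Return to the Gaussian game with the prior of B.1. Let $P$ be the probability that $\sum_tf(x_t)\le T/\lambda$.

For a fixed transcript, let $F$ be the set of $(g,h,w)$ that satisfy this inequality and $\ln L(g)\le K_n/4$. Let $G$ be the set defined by (7). Then
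$$\begin{aligned}
P&\ge\mathbb E_0\int_FL\;d\mathsf U_n\,d\mathsf U_n\,d\mathsf U_m\\
&\overset{(a)}\ge\mathbb E_0\int_FL\;d\mathsf G_n\,d\mathsf G_n\,d\mathsf U_m-o(1)\\
&\overset{(b)}\ge e^{-1}\,\mathbb E_0\int_GL^\circ\;d\mathsf G_n\,d\mathsf G_n\,d\mathsf U_m-o(1)\\
&\overset{(c)}\ge e^{-1}\,\mathbb E_0\int_GL^\circ\;d\mathsf G_n\,d\mathsf G_n\,d\mathsf G_m-o(1)\ \overset{(d)}=\ e^{-1}-o(1).
\end{aligned}$$

- Step (a) applies Lemma 1(c) to $g$ and then to $h$, with everything else fixed. The function $\ln L$ is quadratic in each.
- Step (b) substitutes $g+\Delta$ for $g$ and uses (6) with $\mathcal E\ge-1$.
- Step (c) applies Lemma 1(c) to $w$. Since $\Delta$ is linear in $w$, the four inequalities in (7) have degree at most four in $w$.
- Step (d) is Lemma 6.

By Lemma 4, with probability at least $1/3$ the masks are valid and the original learner's mean rewards sum to at most $2T/\lambda$. The extra $T/\lambda$ covers the probes that were replaced by $0$. On this event the regret is at least $T/64-2T/\lambda\ge T/100$.

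So some fixed $(g,h,w)$ and valid masks give expected regret at least $T/300$. Dividing all payoffs by $2+\sqrt p$ gives $\mathbb E|y|^p\le1$, and hence $\mathbb E|y|^{1+\alpha}\le1$. This proves Theorem 2. ∎

## C Analysis of power search: proof of Theorem 3

**Lemma 7 (PowerList).** *In each run, $\mathbb E\|z_t-\eta_t\|^2\le2d$ for $1\le t\le r$. The returned list has $O(\ell^2d^{1/3})$ elements. It contains any given codeword $c$ with $\|M^T\bar c\|\ge1/\lambda$, except with probability $e^{-\Omega(\ell^2)}$.*

*Proof.* With $\eta_0=z_0$, equation (1) gives $z_t=\sum_{j=0}^t\lambda^{3(t-j)}M_t\cdots M_{j+1}\eta_j$. The $\eta_j$ are martingale differences with conditional covariance at most $I$. Each nonempty matrix product has Frobenius norm at most $1$. Hence $\mathbb E\|z_t-\eta_t\|^2\le\sum_{i=1}^t\lambda^{6i}\le2d$, and $\mathbb E\|z_r\|^2\le3d$.

By Lemma 1(b), any $N\le\lceil d^{2/5}\rceil$ codewords recorded in one run satisfy $Nd^{2/3}/16\le200d$. Since $3200d^{1/3}<d^{2/5}$, a run records at most $3200d^{1/3}$ codewords.

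Let $u_0=\bar c$, $u_1=M^Tu_0$, $u_2=Mu_1$, and so on. Since $\|u_j\|^2=\langle u_{j+1},u_{j-1}\rangle$, the ratios $\|u_{j+1}\|/\|u_j\|$ are nondecreasing. They are therefore all at least $1/\lambda$. Thus $s:=\lambda^{3r}\|u_r\|\ge d^{1/3}$, and
$$\langle\bar c,z_r\rangle=\lambda^{3r}\langle u_r,z_0\rangle+\sum_{j=1}^r\lambda^{3(r-j)}\langle u_{r-j},\eta_j\rangle .$$
By the Paley–Zygmund inequality, the first term has magnitude at least $s/2$ with probability at least $3/16$. The sum has second moment at most $s^2\sum_{j\ge1}\lambda^{-4j}=o(s^2)$. Also $\mathbb P[\|z_r\|>10\sqrt d]\le0.03$. So each run records $c$ with probability at least $1/8$. ∎

**Number of queries.** In step 1, a coordinate of $\lambda^3M^Tz$ takes $\lceil\lambda^8\|z\|^2\rceil$ queries to $\lambda^{-1}B_i\otimes z/\|z\|$. The whole vector thus costs $O(\lambda^8D)$ queries in expectation.

A coordinate of $\lambda^3Mz$ takes $\lceil\lambda^8\|Z\|_\flat^2\rceil$ queries to $\lambda^{-1}(Z/\|Z\|_\flat)\otimes e_j$, where $Z=\sum_iz_iB_i$. We claim that $\mathbb E\|Z\|_\flat^2=O(n^2)$.

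Write $Z=Z'+\Xi$, where $\Xi=\sum_i\eta_{t,i}B_i$ is the newest noise. By Lemma 7, $\mathbb E\|Z'\|_\flat^2\le(n/m)^2\cdot2m$. The coefficients of $\Xi$ are conditionally independent, centered and $1$-sub-Gaussian, so
$$\mathbb E\|\Xi\|_F^2\le n^2,\qquad\mathbb E\max_i\eta_{t,i}^2=O(\ell),\qquad\mathbb E\|\Xi\|_{\rm op}^4\le\mathbb E\operatorname{tr}\big[(\Xi^T\Xi)^2\big]=O(n^3).$$
For the last bound, the expansion has at most $3n^4$ terms with nonzero expectation, and each is $O(1/n)$. This proves the claim.

Step 1 therefore costs $O(\ell^2\lambda^8D)=O(\ell^2T_\lambda/\lambda)$ queries in expectation.

In step 2, a coordinate takes $\lceil\lambda^6\sqrt m\,\|z\|^2\rceil$ rank-one probes. The expected total is $O(\ell^4\lambda^6m^{5/6}n^2)=o(D)$. Step 3 takes $O(\ell^6\lambda^3m^{1/3}n^{2/3})=o(D)$ queries.

**Accuracy.** If $\max f\le1/\lambda$, the zero arm is $1/\lambda$-optimal. Otherwise the maximizer is a target $\bar a\otimes\bar b\otimes\bar c$ of value more than $1/\lambda$. Lemma 7 then applies to $c$ in step 1, and to $a$ and $b$ in step 2. So the maximizer is a candidate except with probability $e^{-\Omega(\ell^2)}$.

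The selection in step 3 loses $O(\sqrt{\ell/\lambda^3})$ in expectation. Each exploratory query has regret at most $2$, and Theorem 3 follows. ∎

## D Proof of Theorem 4

Take $p=\lceil1+\alpha\rceil$. Then $T_\lambda=\lambda^E$, where $E=72000p+609\le2\cdot10^5(1+\alpha)$. Let $c_0=10^{-6}$.

**Part 1.** Choose $\lambda$ with $T_\lambda\le T<2^ET_\lambda$, and apply Theorems 2 and 3.

**Combining blocks.** For the other parts, we place scaled copies $a\mathcal X_{p,\lambda}$ in orthogonal subspaces of a Hilbert space, with scales $a\le1$ tending to zero. Their union is compact, so it is the image of the Cantor set under a continuous map $\phi$. The kernel $\langle\phi(x),\phi(x')\rangle$ defines the same bandit problem. We use three facts about each block.

- Theorem 2 holds with an extra factor $a$. To see this, multiply all payoffs by $a$ and treat arms of other blocks as the zero arm.
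- Theorem 3 holds when each query is repeated $\lceil a^{-2}\rceil$ times.
- Coordinate probes estimate the block's scaled parameter to expected Euclidean error $\epsilon$ with $O(D^2\lambda^2\epsilon^{-2})$ queries. This *direct estimation* yields an arm with expected suboptimality at most $2\epsilon$ within the block.

The sub-Gaussian learner obtains one candidate from each block that it explores. It samples each candidate and the zero arm $\lceil\sqrt T\rceil$ times, and commits to the best. With $O(\ln T)$ candidates, this last step adds $\tilde O(T^{3/4})$ regret.

**Part 2.** Let the sequence $(p_j)$ take every integer value at least $2$ infinitely often. Start with $a_1=1$. Given $a_j$ and the earlier blocks, choose $\lambda_j$ large. Let $T_j>T_{j-1}$ be the horizon of the block $a_j\mathcal X_{p_j,\lambda_j}$, and set $a_{j+1}=1/T_j$.

At horizon $T_j$, use direct estimation with $\epsilon=1/\lambda_j$ on the earlier blocks, and Algorithm 1 on block $j$. Ignore the later blocks, whose values are at most $1/T_j$. The regret is at most $C_jT_j\ln^2(\lambda_j)/\lambda_j$, where $C_j$ does not depend on $\lambda_j$.

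For $1+\alpha\le p_j$, the heavy-tailed minimax regret is at least $a_jT_j/(300(2+\sqrt{p_j}))$. If $\lambda_j$ is large enough, the ratio of the two exceeds $\sqrt{\lambda_j}$. This is at least $T_j^{c_0/(1+\alpha)}$ whenever $p_j=\lceil1+\alpha\rceil$.

**Part 3.** Use the blocks $\lambda^{-1/10}\mathcal X_{p,\lambda}$ for all large powers of two $\lambda$, and put $\Lambda=T^{1/E}$. The block with $\Lambda/2<\lambda\le\Lambda$ gives $\mathcal R_T^\alpha=\Omega(T\Lambda^{-1/10})$.

Under sub-Gaussian noise, treat the blocks as follows.

- For $\lambda\le\Lambda^{1/4}$, use direct estimation with $\epsilon=\Lambda^{-1/4}$. This takes $\tilde O(\sqrt{T\Lambda})$ queries.
- For $\Lambda^{1/4}<\lambda\le\Lambda^{1+1/(2E)}$, use Algorithm 1. Its accuracy is $O(\Lambda^{-1/4})$, and each block takes $\tilde O(\lambda^{E-4/5})=\tilde O(T\Lambda^{-3/10})$ queries in expectation.
- Ignore the remaining blocks, whose values are at most $\Lambda^{-1/10-1/(20E)}$.

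Thus $\mathcal R_T^{\rm sG}=O(T\Lambda^{-1/10-1/(20E)})$. The claim holds with $b=1-1/(10E)$ and $a=b-1/(20E^2)$. ∎
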